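\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cs}{\mathrm{cs}}
\newcommand{\hel}{\mathrm{hel}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\zero}{\mathsf{0}}
\newcommand{\one}{\mathsf{1}}

\title{How Nearly Lumpable Must a Labeled Markov Chain Be for Efficient Kullback-Leibler Aggregation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exactly lumpable Markov chain with labeled states can be reduced by partition refinement. We ask how much deviation from lumpability an efficient algorithm can tolerate, when the deviation is measured by the lifting bound of Geiger, Petrov, Kubin, and Koeppl on the Kullback-Leibler aggregation error. Suppose that a regular chain with $N$ states has a label-preserving partition with at most $M$ classes and lifting bound at most $\epsilon$. For $0<\delta\le1$, let $\Lambda=M\log(1+\frac{\log M}{M\delta})$. If $\epsilon\le e^{-c_1\Lambda}$, a randomized algorithm finds such a partition with lifting bound at most $\delta$ in $O(\delta^{-1}\log M)$ passes over the transition matrix, given the invariant distribution. For all sufficiently large $M$ and small $\delta$, the task is NP-hard at $\epsilon=e^{-c_2\Lambda}$, even if $N/120$ classes are allowed and only the true aggregation error must be at most $\delta$. The constants $c_1,c_2$ are absolute, so the tolerable deviation is independent of $N$ and is determined up to a constant factor in the exponent. The hard chains are not reversible and have on the order of $M$ labels. We also show that a promise of zero aggregation error, in place of a small lifting bound, leaves the task NP-hard. Finally, for $\epsilon\le1/2$, an $M$-state chain that reproduces the label process with divergence rate $O(\epsilon^{1/3}\log(M/\epsilon))$ can be found in randomized time polynomial in the input length and $1/\epsilon$.
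\end{abstract}

\section{Introduction}

Large Markov chains are usually studied through a few observable features, such as whether a gene is active or a queue is full. One would like to group the states into a small number of classes which keep these features and which again form a Markov chain. When an exact grouping exists, in the sense of lumpability~\cite{KS}, partition refinement finds the coarsest one in nearly linear time~\cite{DHS}. That procedure depends on exactness. A change in one rarely visited row can propagate until all states have been separated.

Geiger, Petrov, Kubin, and Koeppl~\cite{GPKK}, building on~\cite{DMM}, treat inexact groupings quantitatively. They judge a partition by the Kullback-Leibler divergence rate (KLDR) between the sequence of classes $\mathbf Y$ and its best Markov approximation. By lifting this approximation to the state space of the original chain $\mathbf X$, they bound the error by $I(Y_1;X_0|Y_0)$. This \emph{lifting bound} is easy to evaluate and vanishes precisely for lumpable partitions. The obstacle to minimizing it is that the partition enters twice: it decides both what is to be predicted and what is available for the prediction. In~\cite{GPKK}, $Y_1$ is therefore replaced by $X_1$. The result is an information bottleneck problem~\cite{TPB}, whose solution can miss even an exactly lumpable partition.

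This paper deals with the lifting bound itself. Given that some partition with $M$ classes has lifting bound $\epsilon$, we determine how small $\epsilon$ must be for a good partition to be found in polynomial time.

\subsection{Contributions and Related Work}

We consider regular stationary chains and deterministic partitions that respect given labels. For a target accuracy $0<\delta\le1$ and $M\ge2$, put
\begin{equation}\label{eq:Lambda}
 s:=\frac{\log M}{\delta},\qquad \Lambda:=M\log\Big(1+\frac sM\Big).
\end{equation}
Our results are as follows.
\begin{enumerate}
\item If $\epsilon\le e^{-c_1\Lambda}$, a randomized form of partition refinement finds at most $M$ classes with lifting bound at most $\delta$ (Theorem~\ref{thm:alg}). No assumption is made on the number of states, the mixing time, the spectrum, or the separation of the classes.
\item For large $M$ and small $\delta$, the problem is NP-hard at $\epsilon=e^{-c_2\Lambda}$. It stays so if the output may have a number of classes proportional to the number of states and is judged by its true aggregation error (Theorem~\ref{thm:hard}).
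\item The lifting bound cannot be replaced by the aggregation error in the promise. The problem is then NP-hard already for $\epsilon=0$, $M=36$, and a constant $\delta$ (Theorem~\ref{thm:weak}).
\item If only the labels have to be reproduced, a power law with an exponent independent of $M$ is attainable. For $\epsilon\le1/2$ we obtain an $M$-state model with KLDR $O(\epsilon^{1/3}\log(M/\epsilon))$ on the label process (Theorem~\ref{thm:label}).
\end{enumerate}
For a fixed small $\delta$ and growing $M$, the first two results place the threshold at $\epsilon=M^{-\Theta(1/\delta)}$.

The survey~\cite{Survey} reviews information-theoretic aggregation. Amjad, Bl\"ochl, and Geiger~\cite{ABG} point out that the lifting bound has trivial minimizers unless something must be retained, and they minimize a regularized version by a local search heuristic. Here the labels specify what must be retained. This is the convention in bisimulation, and it is close to the tracking of a prescribed set of states in~\cite[Sec.~IX]{GPKK}.

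The closest earlier work concerns approximate bisimulation. Even-Dar and Mansour~\cite{EM} prove NP-hardness and give a bicriteria approximation when \emph{every} row must be close to the row of its class. Kiefer and Tang~\cite{KT} study quotients under row-wise perturbations, and Bacci et al.~\cite{BBLM} study minimization in a bisimilarity metric. The lifting bound is an average. It implies a row-wise bound only after division by the smallest invariant probability, cf.~\cite[Prop.~1]{ABG}, so row-wise guarantees require $\epsilon$ to be smaller than the reciprocal of the number of states. Spectral recovery of partitions~\cite{ZW} uses assumptions on the singular values. Hardness results for the information bottleneck~\cite{CL,BV} concern a relevant variable that does not depend on the partition. We know of no earlier guarantee for minimizing the lifting bound that holds for all chains independently of their size.

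Several of our tools are borrowed. Consistent sampling is well known~\cite{KlT,AS}, and applying it recursively to neighborhoods has been used for network embedding~\cite{WLCZ}. Inequality~\eqref{eq:gain} is the elementary direction of functional representation~\cite{LE}. Entropy increments are familiar from regularity lemmas~\cite{Tao}. Obtaining expansion from Kazhdan's property (T) is due to Margulis, see~\cite{BHV}. Section~\ref{sec:ib} uses the future as the relevant variable, as in~\cite{CGT}, and a window argument like that of~\cite{SKLV}.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} collects notation and three lemmas, and Section~\ref{sec:problem} states the problem. The algorithm is presented in Section~\ref{sec:alg} and the hardness results in Section~\ref{sec:hard}. Section~\ref{sec:ib} treats the label process, and Section~\ref{sec:ex} gives two examples. The theorems are proved in the appendices.

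\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Markov Chains and Their Partitions}

Logarithms are natural, $H_2$ is the binary entropy function, and $\TV$ is the total variation distance. Let $\mathbf X=(X_n)_{n\in\mathbb Z}$ be a stationary, regular (irreducible and aperiodic) Markov chain on a set $\X$ of $N$ states, with transition matrix $\mathbf P$ and invariant distribution $\mu$. The number of nonzero entries of $\mathbf P$ is $|\mathbf P|$.

A partition is given by a function $g$ on $\X$, whose nonempty fibers are the classes. We write $Y_n:=g(X_n)$, $Y_i^j:=(Y_i,\dots,Y_j)$, and $Y^-:=(Y_n)_{n<0}$. For functions $a,b$ on $\X$, we abbreviate $H(a):=H(a(X_0))$ and $H(a|b):=H(a(X_0)|b(X_0))$, and we set $d(a,b):=\Pr(a(X_0)\ne b(X_0))$.

\begin{definition}[Aggregation error and lifting bound~\cite{GPKK}]
The aggregation error $A(g)$ is the KLDR between $\mathbf Y$ and its best Markov approximation. It equals
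\begin{equation}
 A(g)=H(Y_1|Y_0)-H(Y_1|Y_0,Y^-)=I(Y_1;Y^-|Y_0).
\end{equation}
The lifting bound, which is the KLDR between $\mathbf X$ and the $\mathbf P$-lifting of that approximation, is
\begin{equation}
 C(g):=I(Y_1;X_0|Y_0).
\end{equation}
\end{definition}

Data processing gives $A(g)\le C(g)$. The Markov approximation has transition matrix $Q_{yy'}=\Pr(Y_1=y'|Y_0=y)$, and its invariant distribution $\nu$ is the law of $Y_0$.

\subsection{Three Lemmas}

\begin{lem}[Continuity]\label{lem:cont}
Let $a,b$ map $\X$ into the same set of $K\ge2$ elements, and let $\omega:=3\sqrt{d(a,b)}\log K$. Then $|H(a)-H(b)|\le\omega$ and $|C(a)-C(b)|\le2\omega$.
\end{lem}

\begin{proof}
Fano's inequality and $H_2(t)\le2\sqrt t\log2$ show that $H(a|b)$ and $H(b|a)$ are at most $\omega$. The first claim follows. Replacing $a(X_1)$ by $b(X_1)$ in $C(a)$ changes it by at most $\omega$, and yields $I(b(X_1);X_0)-I(b(X_1);a(X_0))$. Replacing $a(X_0)$ by $b(X_0)$ changes this by at most $\omega$, and yields $C(b)$.
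\end{proof}

\begin{lem}[Consistent sampling, cf.~\cite{AS}]\label{lem:cs}
Let $U=(U_y)$ be independent unit exponential variables indexed by a finite set. For a distribution $p$ on this set, let $\cs_U(p)$ be the index minimizing $U_y/p(y)$. Then $\cs_U(p)$ has law $p$, and
\[
 \Pr(\cs_U(p)\ne\cs_U(p'))\le2\TV(p,p').
\]
\end{lem}

\begin{proof}
If $p(y),p'(y)>0$, both samples equal $y$ with probability
\[
 \Big(\sum_{y'}\max\Big\{\frac{p(y')}{p(y)},\frac{p'(y')}{p'(y)}\Big\}\Big)^{-1}
 \ge\frac{\min\{p(y),p'(y)\}}{1+\TV(p,p')}.
\]
The left-hand side with $p'=p$ gives the law. Summing over $y$ shows that the samples agree with probability at least $(1-\TV)/(1+\TV)\ge1-2\TV$.
\end{proof}

The last lemma bounds the aggregation error from below by the memory visible on a single event $G$. Define
\[
 J_j(G):=\Pr(G)\,I(Y^-;Y_1^j|Y_0,G).
\]

\begin{lem}[Localization]\label{lem:local}
\leavevmode
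\begin{enumerate}
\item If the events $G_z$ are disjoint and determined by $Y_0$, then $\sum_zJ_j(G_z)\le jA(g)$.
\item If $G$ is determined by $Y_0$, $E^-\subseteq G$ by $(Y^-,Y_0)$, and $E^+$ by $Y_1^j$, then $J_j(E^-\cap E^+)\le J_j(G)$.
\end{enumerate}
\end{lem}

\begin{proof}
The sum in 1) is at most
\[
 I(Y^-;Y_1^j|Y_0)=\sum_{i=1}^j\big[H(Y_i|Y_0^{i-1})-H(Y_i|Y_0^{i-1},Y^-)\big]\le jA(g).
\]
By the chain rule, conditioning a mutual information on a function of one of its arguments does not increase it. For 2), work conditionally on $G$ and $Y_0$, and apply this to the indicators of $E^-$ and $E^+$ in turn.
\end{proof}

\section{Problem Statement}\label{sec:problem}

The states carry labels, given by a function $f$ on $\X$. A partition is \emph{admissible} if $f$ is constant on each class. We assume that there are at most $M$ labels, and write
\[
 C_M^*:=\min\{C(g): g\text{ is admissible and has at most }M\text{ classes}\}.
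\]

\begin{definition}[Robust lumping problem]
Given $\mathbf P$ and $f$ with the promise $C_M^*\le\epsilon$, find an admissible partition $g$ with at most $M$ classes and $C(g)\le\delta$.
\end{definition}

The case $\epsilon=\delta=0$ is solved by exact partition refinement. In statements about polynomial time, the entries of $\mathbf P$ are rational and given in binary.

\section{Refinement by Consistent Sampling}\label{sec:alg}

Exact refinement appends to the name of a state the whole law of the name of its successor. We append a single sample from this law. All states draw their samples with the same randomness, so states with similar laws usually stay together.

\begin{definition}[Sampled refinement]\label{def:alg}
Start with $i=0$ and $g_0:=f$.
\begin{enumerate}
\item While $C(g_i)>\delta/2$, perform the following \emph{trial}. Let $p_x$ be the law of $g_i(X_1)$ given $X_0=x$. Draw a fresh $U$ and set $h(x):=\cs_U(p_x)$ for all $x$. If $H(h|g_i)\ge\delta/4$, \emph{accept} the trial: set $g_{i+1}:=(g_i,h)$ and increase $i$. Report failure if more than $48s$ trials are needed.
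\item Keep the most probable class of each label, and then the most probable remaining classes, up to a total of $M$. Merge every other class into a kept class with the same label, and return the resulting partition $\hat g$.
\end{enumerate}
\end{definition}

In Appendix~\ref{app:alg} we prove

\begin{thm}[Robust lumping]\label{thm:alg}
There is an absolute constant $c_1$ with the following property. Let $M\ge2$ and $0<\delta\le1$, and let $g^*$ be an admissible partition of a regular chain with at most $M$ classes and $C(g^*)\le e^{-c_1\Lambda}$. With probability at least $1/2$, sampled refinement returns a partition $\hat g$ such that
\begin{enumerate}
\item $\hat g$ is admissible and has at most $M$ classes;
\item $A(\hat g)\le C(\hat g)\le\delta$;
\item outside a set of $\mu$-probability at most $\delta^2$, $\hat g$ agrees with a function of $g^*$.
\end{enumerate}
Given $\mu$, the algorithm uses $O(|\mathbf P|\,\delta^{-1}\log M)$ operations, where arithmetic, logarithms, and exponential variates have unit cost.
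\end{thm}

The proof compares two rates. In expectation, a trial raises the entropy of the partition by at least its current lifting bound, and only about $\log M$ is available while the partition stays close to a function of $g^*$. On the other hand, each accepted trial multiplies the probability of the wrongly named states. The total of this amplification is $e^{O(\Lambda)}$.

\begin{remark}
Since $\Lambda\le s$, a promise $C_M^*\le\epsilon\le M^{-c_1}$ yields $C(\hat g)\le c_1\log M/\log(1/\epsilon)$. For fixed $M$ and $\epsilon\to0$, one obtains $C(\hat g)=O(\epsilon^{1/(c_1M)})$. The proof gives $c_1=434$, which we have not optimized.
\end{remark}

\begin{remark}
Properties 1) and 2) can be checked by evaluating $C(\hat g)$, so repetition reduces their failure probability. Evaluating the two tests of the algorithm to accuracy $\delta/100$ changes only the constants, and the exponential variables can be generated bit by bit. Thus the algorithm also runs in randomized time polynomial in the input length and $1/\delta$.
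\end{remark}

\section{Matching Hardness Results}\label{sec:hard}

No efficient algorithm avoids the amplification in Theorem~\ref{thm:alg}, unless it also solves NP-hard problems. Appendices~\ref{app:tester} and~\ref{app:hard} contain the proof of

\begin{thm}[The exponent has the right order]\label{thm:hard}
There are absolute constants $c_2,M_0,\delta_0>0$ such that, for every fixed $M\ge M_0$ and $0<\delta\le\delta_0$, it is NP-hard to distinguish the following cases for a labeled regular chain:
\begin{enumerate}
\item $C_M^*\le e^{-c_2\Lambda}$;
\item every admissible partition $g$ with at most $N/120$ classes has $A(g)>\delta$.
\end{enumerate}
It is also NP-hard, given a chain satisfying 1), to find an admissible partition with at most $N/120$ classes and $A(g)\le\delta$.
\end{thm}

In particular, for each sufficiently large fixed $M$, it is NP-hard to approximate $C_M^*$ within any constant factor, because $\delta e^{c_2\Lambda}\to\infty$ as $\delta\to0$.

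The reduction has two parts. The first consists of long paths that are left with high probability at each step. The states of such a path can be classified in two ways, and the difference is noticed only at its rarely visited end. Each path is thus a Boolean variable that is almost free in the lifting bound. The second part tests a formula on these variables. It contains a walk on a projective plane whose points, if they are grouped substantially, must nearly all be put into one class to avoid memory.

The same test shows that the lifting bound has an algorithmic advantage over the quantity that it bounds. We prove this in Appendix~\ref{app:weak}.

\begin{thm}[Zero aggregation error is not enough]\label{thm:weak}
There is an absolute constant $\delta_1>0$ such that it is NP-hard to distinguish labeled regular chains that have an admissible partition with at most $36$ classes and $A(g)=0$ from those in which every admissible partition with at most $N/120$ classes has $A(g)>\delta_1$. The corresponding search problem is NP-hard as well.
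\end{thm}

\section{The Information Bottleneck and the Label Process}\label{sec:ib}

A modeler may only need the reduced chain to reproduce the label process $F_n:=f(X_n)$. For this weaker goal the information bottleneck is useful, with a window of future labels as the relevant variable. For an integer $k\ge2$, let
\[
 \lambda_k(g):=I(X_0;F_0^{k-1}|Y_0).
\]
Consider the stationary chain on the classes that follows $\mathbf Q$ with probability $1-1/k$ and restarts from $\nu$ with probability $1/k$. Denote its label process by $\tilde{\mathbf F}$.

\begin{prop}\label{prop:ib}
For every admissible $g$ with at most $M$ classes, $\lambda_k(g)\le kC(g)$, and the KLDR between the label processes satisfies
\begin{equation}\label{eq:ib}
 \bar D(\mathbf F\|\tilde{\mathbf F})\le\lambda_k(g)+\frac{\log(ekM)}{k}.
\end{equation}
\end{prop}

The relevant variable $F_0^{k-1}$ does not depend on $g$, so $\lambda_k$ can be made small by ordinary clustering. The proposition and the next theorem are proved in Appendix~\ref{app:label}.

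\begin{thm}[Reproducing the labels]\label{thm:label}
Let $0<\epsilon\le1/2$ be given, and suppose that a labeled regular chain satisfies $C_M^*\le\epsilon$. In time polynomial in the input length and $1/\epsilon$, a randomized algorithm finds with probability at least $1/2$ an admissible partition with at most $M$ classes such that, for $k=\lceil\epsilon^{-1/3}\rceil$,
\[
 \bar D(\mathbf F\|\tilde{\mathbf F})=O\big(\epsilon^{1/3}\log(M/\epsilon)\big).
\]
\end{thm}

\section{Examples}\label{sec:ex}

\subsection{Example 1}

Suppose that $g^*$ is admissible with $M$ classes and that, outside a set $B$ of states, the law of $g^*(X_1)$ given $X_0=x$ depends only on $g^*(x)$. One may think of a gene whose switching rates ignore the protein count except at rarely reached values. Conditioning on the indicator of $B$ gives
\[
 C(g^*)\le H_2(\mu(B))+\mu(B)\log M.
\]
The rows in $B$ are arbitrary, so no useful row-wise bound need hold. Theorem~\ref{thm:alg} applies as soon as $\mu(B)$ is below a number that depends only on $M$ and $\delta$.

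\subsection{Example 2}

Let $\mathbf X$ consist of two independent components: a regular $M$-state chain that determines the labels, and a lazy walk on a cycle of length $K$. Then $C_M^*=0$, and Theorems~\ref{thm:alg} and~\ref{thm:label} apply for every $K$. The relaxed cost of~\cite{GPKK}, however, satisfies
\[
 I(X_1;X_0|Y_0)\ge I(X_1;X_0)-\log M\ge\log\frac K{3M}
\]
for every partition with $M$ classes. For large $K$ it certifies nothing.

\section{Conclusion}

For general labeled chains, large $M$, and small $\delta$, the lifting bound that an efficient aggregation algorithm can tolerate is $e^{-\Theta(\Lambda)}$, assuming that NP-hard problems have no randomized polynomial-time algorithms. Below this level, one consistent sample per state and round suffices. We have not determined the constant in the exponent. Our hard chains are not reversible and use many labels, and our lower bounds concern deterministic partitions. Whether reversibility, a bounded number of labels, or stochastic aggregation changes the threshold is left open, as is the best exponent in Theorem~\ref{thm:label}.

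\appendices

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Let $\tau:=e^{-217\Lambda}$ and assume $C(g^*)\le\tau^2$. We analyze the algorithm without its limit on the number of trials, and bound that number at the end. The function $g_i$ takes values in a set $\mathcal N_i$ of names, where $\mathcal N_0=\{1,\dots,M\}$ and $\mathcal N_{i+1}=\mathcal N_i\times\mathcal N_i$. Thus $\log|\mathcal N_i|=2^i\log M$. In the analysis, $U$ is indexed by all of $\mathcal N_i$. The algorithm draws only the at most $N$ coordinates that it needs.

\subsection{A Comparison Process}

We define maps $\phi_i:\X\to\mathcal N_i$ that are functions of $g^*$. Put $\phi_0:=f$. Let $p_x^*$ be the law of $\phi_i(X_1)$ given $g^*(X_0)=g^*(x)$. In each trial put $\psi(x):=\cs_U(p_x^*)$, with the same $U$ as for $h$. When the trial is accepted, put $\phi_{i+1}:=(\phi_i,\psi)$. Define
\[
 u_i:=4^i\big(d(g_i,\phi_i)+\tau\big),\qquad u^*:=(128s)^{-2},
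\]
and let $T$ be the first index $i$ with $C(g_i)\le\delta/2$ or $u_i>u^*$.

\subsection{A Single Trial}

Fix the history up to $g_i$, where $i<T$, and take expectations over the variable $U$ of one trial. Write
\[
 \Gamma:=H(h|g_i),\qquad\Gamma^*:=H(\psi|\phi_i),\qquad
 u':=4^{i+1}\big(d((g_i,h),(\phi_i,\psi))+\tau\big).
\]
The variable $U$ is independent of $X_0$, and by Lemma~\ref{lem:cs} the pair $(X_0,h(X_0))$ has the law of $(X_0,g_i(X_1))$. Hence
\begin{equation}\label{eq:gain}
 \E\Gamma=I(h(X_0);X_0|g_i(X_0),U)=I(h(X_0),U;X_0|g_i(X_0))\ge C(g_i)>\delta/2.
\end{equation}
Rejected trials contribute at most $\delta/4$ to $\E\Gamma$. Therefore $\E[\Gamma\,1_{\mathrm{accept}}]\ge\delta/4$, and the acceptance probability $\alpha_i$ is positive.

Let $\tilde p_x$ be the law of $\phi_i(X_1)$ given $X_0=x$. By stationarity, $\sum_x\mu_x\TV(p_x,\tilde p_x)\le d(g_i,\phi_i)$. Since $\phi_i$ is a function of $g^*$, data processing and the inequalities of Pinsker and Jensen give $\sum_x\mu_x\TV(\tilde p_x,p_x^*)\le\sqrt{C(g^*)/2}\le\tau$. Lemma~\ref{lem:cs} now shows $\E\,d(h,\psi)\le2(d(g_i,\phi_i)+\tau)$, and so
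\begin{equation}\label{eq:amp}
 \E u'\le12u_i.
\end{equation}
We apply Lemma~\ref{lem:cont} to the partitions before and after the trial. As $u'\ge4u_i$, this gives
\begin{equation}\label{eq:close}
 |\Gamma-\Gamma^*|\le3\big(\sqrt{u_i}+\sqrt{u'}\big)\log M\le\tfrac92\,s\delta\sqrt{u'}.
\end{equation}
By~\eqref{eq:amp} and $u_i\le u^*$, the expectation of the right-hand side is at most $\frac92\sqrt{12}\,\delta/128<\delta/8$. Thus $\E[\Gamma^*1_{\mathrm{accept}}]\ge\delta/8$. The first accepted trial is distributed as one trial conditioned on acceptance. Conditionally on the history, we obtain
\begin{equation}\label{eq:step}
 \E\big[H(\phi_{i+1})-H(\phi_i)\big]\ge\frac{\delta}{8\alpha_i},\qquad
 \E u_{i+1}\le\frac{12}{\alpha_i}u_i.
\end{equation}

\subsection{The Whole Run}

If $i+1<T$, then $u_{i+1}\le u^*$, and~\eqref{eq:close} shows that the accepted trial has $\Gamma^*\ge\delta/4-9\delta/256>0$. So $\phi_{i+1}$ has more classes than $\phi_i$. Every $\phi_i$ has at most $M$ classes, whence $T\le M$.

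Since $H(\phi_T)\le\log M$, summing the first inequality of~\eqref{eq:step} gives $\E\sum_{i<T}1/\alpha_i\le8s$. This expectation is also the expected number of trials before $g_T$ is reached. By the second inequality, $V_i:=u_i\prod_{j<i}(\alpha_j/12)$, stopped at $T$, is a nonnegative supermartingale with $V_0=\tau$. We apply Markov's inequality three times, each with failure probability $1/6$. With probability at least $1/2$, at most $48s$ trials are used, and
\[
 \sum_{i<T}1/\alpha_i\le48s,\qquad V_T\le6\tau.
\]
Assume this event. We have $12t\le(1+t)^4$ for $t\ge1$. After padding the product with ones to $M$ factors, the inequality of arithmetic and geometric means and Bernoulli's inequality give
\[
 \prod_{i<T}\frac{12}{\alpha_i}\le\prod_{i<T}\Big(1+\frac1{\alpha_i}\Big)^4
 \le\Big(1+\frac{48s}M\Big)^{4M}\le e^{192\Lambda}.
\]
Moreover, $\Lambda\ge\log(1+s)\ge\log(1+\log2)>1/2$. Hence $s\le e^\Lambda$ and $6\cdot128^2<e^{11.5}<e^{23\Lambda}$. It follows that $u_T/u^*\le\tau e^{217\Lambda}=1$. By the definition of $T$, we have $C(g_T)\le\delta/2$, and the loop ends with $g_T$.

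\subsection{The Final Merge}

Among all choices of at most $M$ classes of $g_T$ that include every label, the kept classes have the largest total probability. The range of $\phi_T$ is such a choice, once each name that does not occur in $g_T$ is replaced by some class with the same label. Therefore $d(\hat g,g_T)\le d(g_T,\phi_T)\le4^{-T}u^*$. Lemma~\ref{lem:cont} gives
\[
 C(\hat g)\le\delta/2+6\sqrt{u^*}\log M\le\delta.
\]
Also $d(\hat g,\phi_T)\le2u^*\le\delta^2$, which is property 3). Property 1) holds by construction.

If the occurring names are renumbered by bucket sorting, a trial and its two tests take $O(|\mathbf P|)$ operations. The final selection takes $O(N)$ operations. \hfill$\square$

\section{A Chain That Tests a Formula}\label{app:tester}

\subsection{Two Known Results}

A \emph{formula} is a list of ordered triples of distinct Boolean variables. A triple is satisfied if exactly one of its variables is true. There is a constant $\gamma_0>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma_0$ of the triples.

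This follows from Petrank's theorem~\cite{Petrank} that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves a fixed positive fraction of the edges monochromatic. For each edge $e=uv$, list the five triples $(u_1,u_2,u_3)$, $(v_1,v_2,v_3)$, and $(u_a,v_a,e_a)$ for $a=1,2,3$. They can all be satisfied precisely when $u$ and $v$ have unique and different colors. We always replace each triple by its six orderings. Under a satisfying assignment, the position of the true variable in a random triple is then uniform.

Let $\Sigma$ be the set of the twelve integer $3\times3$ matrices that differ from the identity by one off-diagonal entry $\pm1$. It is closed under inverses and generates $\mathrm{SL}_3(\mathbb Z)$, which has property (T)~\cite{BHV}. That is, there is $\kappa>0$ such that every vector $\xi$ in every unitary representation of this group is within distance $\kappa^{-1}\max_{\sigma\in\Sigma}\|\sigma\xi-\xi\|$ of an invariant vector. For a prime $q$, the group acts on the set $\Omega$ of the $L=q^2+q+1$ points of the projective plane over $\mathbb F_q$. This action is transitive on ordered pairs of distinct points.

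\subsection{The Tester}

Split $\Omega$ into sets $\Omega_0,\Omega_1$ of sizes $\lfloor L/2\rfloor$ and $\lceil L/2\rceil$. Both sizes are at least $3L/7$. A \emph{tester} $\mathcal T$ is a part of a chain. It exits to \emph{terminal} states outside $\mathcal T$, namely $\zero$, $\one$, and one state for each variable. The \emph{model triples} are $(\one,\zero,\zero)$, $(\zero,\one,\zero)$, and $(\zero,\zero,\one)$. The states of $\mathcal T$ are listed below, and their labels are used nowhere else.
\begin{itemize}
\item The \emph{points} $x\in\Omega$ share one label. From $x$ the chain goes to each state $(x,\sigma)$, $\sigma\in\Sigma$, with probability $1/24$. With probability $1/2$ it goes to a uniformly chosen model triple if $x\in\Omega_0$, and to a uniformly chosen triple of the formula if $x\in\Omega_1$.
\item The state $(x,\sigma)$ has label $\sigma$ and leads to $\sigma x$.
\item The \emph{triples}, of both kinds, share one label. From $t=(t_1,t_2,t_3)$ the chain goes to $(t,j)$, with $j$ uniform in $\{1,2,3\}$. The state $(t,j)$ has label $j$ and leads to the terminal $t_j$.
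\item Each point $x$ has an \emph{announcer}, a state that leads to $x$. Its label tells only whether $x\in\Omega_0$ or $x\in\Omega_1$. Each model triple has an announcer with a label of its own.
\end{itemize}
The tester is entered only through announcers: with probability $1/2$ that of a uniform point, and with probability $1/2$ that of a uniform model triple. Let $w$ be the total invariant probability of these announcers. The balance equations
\[
 \mu_x=\frac w{2L}+\frac1{24}\sum_{\sigma\in\Sigma}\mu_{\sigma^{-1}x}
\]
have the unique solution $\mu_x=w/L$.

A satisfying assignment defines the \emph{canonical partition} of $\mathcal T$. Start from the labels, and split the states $t$ and $(t,j)$ by the position of the true entry of $t$, counting $\one$ as true and $\zero$ as false. This gives $1+12+3+9+2+3=30$ classes. Suppose that the true terminals lie in one class and the false terminals in another. Then, for every state of $\mathcal T$, the law of the next class depends only on the present class. For points, this holds because the position of the true entry is uniform for both kinds of triples.

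\begin{lem}\label{lem:tester}
For every $\gamma>0$ there is $\eta\in(0,1]$, independent of the formula, of $q$, and of the rest of the chain, with the following property. Let $g$ be admissible, with $g(\zero)\ne g(\one)$, with at most $L/2$ classes of points, and with $J_3(X_0\in\mathcal T)\le\eta w$. Then the assignment that makes $v$ true exactly when $g(v)=g(\one)$ violates less than a fraction $\gamma$ of the triples.
\end{lem}

\begin{proof}
We use Lemma~\ref{lem:local}, part 2), three times.

\emph{Step 1: One class contains at least $6L/7$ points.}
Fix $\sigma\in\Sigma$. Let $E^-$ say that $X_{-1}$ has label $\sigma^{-1}$, and $E^+$ that $X_1$ has label $\sigma$. Their intersection has probability $w/576$. On it, $X_0$ is uniform on $\Omega$ and $X_{-2}=X_2=\sigma X_0$. For a uniform point $W$, we thus have
\[
 H(g(\sigma W)|g(W))\le576\eta.
\]
The reverse conditional entropy has the same value, since $\sigma W$ is also uniform.

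Let $n(x)$ be the size of the class of $x$, and let $n_\sigma(x)$ be the size of its class in the partition $(g,g\circ\sigma)$. Define a unit vector in $\ell^2(\Omega\times\Omega)$ by
\[
 \xi(x,x'):=\frac{1\{g(x)=g(x')\}}{\sqrt{L\,n(x)}}.
\]
With $\sigma$ acting on both coordinates, Jensen's inequality gives
\[
 \langle\xi,\xi\circ\sigma\rangle=\E\frac{n_\sigma(W)}{\sqrt{n(W)\,n(\sigma W)}}
 \ge e^{-H(g(\sigma W)|g(W))}\ge1-576\eta.
\]
By property (T), $\xi$ has squared distance at most $1152\eta/\kappa^2$ from an invariant vector. Every invariant vector is constant off the diagonal.

The squared norm of $\xi$ on the diagonal is the number of classes divided by $L$. Its off-diagonal part $\xi'$ therefore has $\|\xi'\|^2\ge1/2$. Let $\beta$ be the fraction of off-diagonal pairs that lie in one class. By the Cauchy-Schwarz inequality, the projection of $\xi'$ on the constants has squared norm at most $\beta\|\xi'\|^2$. Hence $(1-\beta)/2\le1152\eta/\kappa^2$. Since $\beta\le\max_xn(x)/L$, the claim follows for small $\eta$.

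\emph{Step 2: The model triples lie in different classes.}
Suppose that two of them, $t$ and $t'$, share a class, and let $t_j=\one$. Let $E^-$ say that $X_{-1}$ announces $t$ or $t'$, and $E^+$ that $X_1$ has label $j$. Their intersection has probability $w/9$. On it, $Y_0$ is constant, while both $Y_{-1}$ and $Y_2$ reveal which of the two equally likely triples was visited. Thus $\eta\ge(\log2)/9$, which fails for small $\eta$.

\emph{Step 3: Few triples are violated.}
Let $E^-$ say that $X_{-1}$ announces a point and that $Y_0$ is the large class of Step 1. Let $E^+$ say that $X_1$ is a triple. Their intersection has probability at least $w/5$. On it, $Y_{-1}$ reveals the index $b$ with $X_0\in\Omega_b$, and each value of $b$ has conditional probability $\pi_b\ge2/7$. Let $R_b$ be the conditional law of $Y_1^3$ given $b$. It is the law of $(g(t),g(t,j),g(t_j))$ for a uniform $j$ and a uniform triple $t$ of the respective kind. Pinsker's inequality gives
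\[
 \eta\ge\tfrac15\cdot2\pi_0\pi_1\TV(R_0,R_1)^2\ge\tfrac1{13}\TV(R_0,R_1)^2.
\]
Suppose that, for a triple $t$ of the formula, all three sequences $(g(t),g(t,j),g(t_j))$ lie in the support of $R_0$. By Step 2, exactly one model triple $t^\circ$ is in the class of $t$. The middle entry reveals $j$, so $g(t_j)=g(t^\circ_j)$ for all $j$, and $t$ is satisfied. Each violated triple therefore leaves the support of $R_0$ with probability at least $1/3$. The violated fraction is at most $3\TV(R_0,R_1)\le3\sqrt{13\eta}$, which is less than $\gamma$ for small $\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\subsection{The Chain}

Let $m\ge1$ and $n\ge6$ be integers, and let $\rho\in(0,1/2]$ be rational. They will depend only on $M$ and $\delta$. The chain has a restart state $r$ with its own label, and $m$ testers $\mathcal T_1,\dots,\mathcal T_m$ for the given formula, with disjoint labels.

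It also has the \emph{path states} $o$, $\ell_{z,i}$, and $v_{z,i}$, where $1\le z\le m$, $1\le i\le n$, and $v$ ranges over the variables. All path states share one label. A path state $x$ leads to its successor $x^+$ with probability $\rho$, and to $r$ otherwise. The successors are
\[
 o^+=o,\qquad\ell_{z,i}^+=\ell_{z,i-1},\qquad v_{z,i}^+=v_{z,i-1}\ \ (i\ge2),\qquad v_{z,1}^+=o.
\]
Each $\ell_{z,0}$ is a further state, which has its own label and leads to $r$. The terminals of $\mathcal T_z$ are $\zero=o$, $\one=\ell_{z,n}$, and the states $v_{z,n}$.

Let $S$ be a random state that equals $o$ with probability $1/2$ and each $\ell_{z,i}$, $i\ge1$, with probability $1/(2mn)$. Every value of $S$ has an announcer with a label of its own. From $r$, the chain enters a uniformly chosen tester with probability $1/2$, and otherwise goes to the announcer of a fresh copy of $S$.

The chain is irreducible, and the loop at $o$ makes it aperiodic. An excursion from $r$ contains, besides $r$, one announcer, at most one triple, and at most one state $(t,j)$. In expectation it also contains at most two points, one state $(x,\sigma)$, and two states on the paths. Hence $\mu_r\ge1/9$, and each tester has $w=\mu_r/(2m)\ge1/(18m)$.

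The points, their announcers, and the states $(x,\sigma)$ account for $14mL$ states. Choose a prime $q$ of polynomial size such that $L$ is at least the number of all other states. Then $N\le15mL$, and the construction takes polynomial time.

\subsection{Satisfiable Formulas}

Fix a satisfying assignment and define $g^*$ as follows. Use the canonical partition in each tester. Put $v_{z,i}$ into the class of $\ell_{z,i}$ if $v$ is true, and into the class of $o$ if $v$ is false. Merge no other states. The number of classes is $2mn+31m+3\le36mn$.

Let $B$ consist of the states $v_{z,1}$ with $v$ true. The law of the next class is determined by the present class together with the indicator of $B$. Since $\mu_{v_{z,1}}=\rho^{n-1}\mu_{v_{z,n}}$, we have $\mu(B)\le\rho^{n-1}$. Thus
\begin{equation}\label{eq:yes}
 C(g^*)\le H_2(\mu(B))\le2\rho^{(n-1)/2}\le\rho^{n/4}.
\end{equation}

\subsection{Decoding a Partition}

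Take $\eta$ from Lemma~\ref{lem:tester} for $\gamma=\gamma_0$, and put $c_3:=\eta/216$. Let $g$ be admissible, with at most $N/120\le mL/8$ classes, and with
\begin{equation}\label{eq:no}
 A(g)<c_3\min\Big\{1,\frac{\rho\log(mn)}n\Big\}.
\end{equation}
We show that one of the $m$ assignments read off from $g$ as in Lemma~\ref{lem:tester} violates less than a fraction $\gamma_0$ of the triples.

Let $\theta$ be the fraction of indices $z$ with $g(\ell_{z,n})=g(o)$. Let $E^-$ say that $X_{-1}$ announces a path state, and $E^+$ that $X_1\ne r$. Their intersection has probability at least $\rho/18$. On it, $(X_0,X_1)$ is distributed as $(S,S^+)$, and $Y_{-1}$ reveals $X_0$. Lemma~\ref{lem:local} with $j=1$ gives
\[
 A(g)\ge\frac\rho{18}H(g(S^+)|g(S))\ge\frac\rho{18}\big[H(g(S^+))-H(g(S))\big].
\]
Let $g'$ be the refinement of $g$ in which each $\ell_{z,n}$ is made a singleton. The law of $S^+$ is that of $S$ with each atom $\ell_{z,n}$ moved to $\ell_{z,0}$, and the states $\ell_{z,0}$ are singletons of $g$. So $H(g(S^+))=H(g'(S))$, and the bracket equals $H(g'(S)|g(S))$. The class of $o$ has probability at least $1/2$ under $S$, and $g'$ splits from it $\theta m$ atoms of probability $1/(2mn)$ each. Consequently,
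\[
 A(g)\ge\frac\rho{18}\cdot\frac{\theta}{2n}\log(mn).
\]
By~\eqref{eq:no}, $\theta<1/2$.

At most $m/4$ testers have more than $L/2$ classes of points. Hence at least $m/4$ testers have both $g(\zero)\ne g(\one)$ and at most $L/2$ classes of points. By Lemma~\ref{lem:local},
\[
 \sum_zJ_3(X_0\in\mathcal T_z)\le3A(g)<\frac\eta{72}\le\frac m4\,\eta w.
\]
One of these testers therefore satisfies all hypotheses of Lemma~\ref{lem:tester}, as required.

\subsection{Choice of Parameters}

Put $a:=3/c_3$ and $M':=\lfloor M/36\rfloor$, and choose
\[
 n:=\min\Big\{M',\Big\lfloor\frac s{2a}\Big\rfloor\Big\},\qquad
 m:=\Big\lfloor\frac{M'}n\Big\rfloor,\qquad
 \frac1\rho:=\Big\lfloor\frac s{an}\Big\rfloor\ge2.
\]
If $M_0$ is large and $\delta_0$ is small, then $\delta<c_3$, $n\ge6$, and $\sqrt M\le M'/2\le mn\le M/36$. Since $\rho\ge an/s$,
\[
 c_3\frac{\rho\log(mn)}n\ge\frac{c_3a\log M}{2s}=\frac32\delta.
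\]
Thus $A(g)\le\delta$ implies~\eqref{eq:no}. If every assignment violates a fraction $\gamma_0$ of the triples, case 2) of the theorem follows.

For a satisfiable formula, $g^*$ has at most $M$ classes. By~\eqref{eq:yes}, it remains to show that $n\log(1/\rho)$ is at least a constant multiple of $\Lambda$. If $n<M'$, then $n\ge s/(4a)\ge\Lambda/(4a)$, and $\log(1/\rho)\ge\log2$. If $n=M'$, then $n\ge M/72$ and $1/\rho\ge s/(2aM)$, so that
\[
 1+\frac sM\le\frac{3a}\rho\le\rho^{-(1+\log_2(3a))}.
\]
In both cases, case 1) of the theorem holds with an absolute constant $c_2$.

Finally, an algorithm for the search problem distinguishes the two kinds of formulas: one reads the $m$ assignments from its output and counts the violated triples. \hfill$\square$

\section{Proof of Theorem~\ref{thm:weak}}\label{app:weak}

Before taking the six orderings, double the length of the formula by appending copies of a triple $(v_\star,v',v'')$ of new variables. This preserves satisfiability and leaves a gap of $\gamma_0/2$.

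The chain consists of one tester, its terminals, a restart state $r$, a flag state $b$, and announcers for $\zero$ and $\one$. The terminals share one label, and each of the last four states has its own. From $r$, the chain enters the tester with probability $1/2$, and each of the two new announcers with probability $1/4$. The terminal $v_\star$ leads to $b$. The terminal $\one$ leads to $b$ or $r$ with probability $1/2$ each. All other terminals, and $b$, lead to $r$. The chain is irreducible and has cycles of lengths $3$ and $4$, so it is regular. As before, $\mu_r\ge1/9$, and we choose $q$ such that $N\le15L$.

Suppose that the formula is satisfiable, and take a satisfying assignment with $v_\star$ true. Use the canonical partition of the tester, one class for the true terminals, one for the false terminals, and four singletons. This gives $36$ classes. Outside the class of true terminals, the law of the next class depends only on the present class.

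Now condition on any history of classes that ends at time $0$ in the class of true terminals. We claim that $X_1=b$ has probability $1/2$. This is clear if $X_{-1}$ announces $\one$. Otherwise $X_{-3}$ is a point, and we condition on it as well. If it lies in $\Omega_0$, then $X_0=\one$. If it lies in $\Omega_1$, then $X_{-2}$ is uniform among the triples of the formula whose true variable is in a given position. Half of these are new, so $X_0=v_\star$ with probability $1/2$. The claim follows, $\mathbf Y$ is Markov, and the aggregation error is zero.

Conversely, let $g$ be admissible with at most $N/120<L/2$ classes and $A(g)\le\delta_1$. Suppose that $g(\zero)=g(\one)$. The event that $X_{-1}$ announces one of these two states has probability at least $1/18$. On it, $Y_0$ is constant, and $X_1=b$ has probability $0$ or $1/2$ according to the two equally likely values of $Y_{-1}$. Lemma~\ref{lem:local} then bounds $A(g)$ below by a positive absolute constant. For small $\delta_1$, we conclude that $g(\zero)\ne g(\one)$. Since $w\ge1/18$ and $J_3(X_0\in\mathcal T)\le3\delta_1$, Lemma~\ref{lem:tester} with $\gamma=\gamma_0/2$ applies for small $\delta_1$. It yields an assignment that violates less than a fraction $\gamma_0/2$ of the triples. This proves both statements. \hfill$\square$

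\section{Proofs of Proposition~\ref{prop:ib} and Theorem~\ref{thm:label}}\label{app:label}

\subsection{Proof of Proposition~\ref{prop:ib}}

Admissibility, the chain rule, and the Markov property give
\[
 \lambda_k(g)\le I(X_0;Y_1^{k-1}|Y_0)\le\sum_{j=1}^{k-1}\big[H(Y_j|Y_{j-1})-H(Y_j|X_{j-1})\big]\le kC(g).
\]
Let $\pi_x^j$ and $\bar\pi_y^j$ be the laws of $F_0^j$ given $X_0=x$ and given $Y_0=y$. Let $\hat\pi_y^j$ be the law of the first $j+1$ labels of the $\mathbf Q$-chain started at $y$. Put $\Delta_j:=\E D(\pi^j_{X_0}\|\hat\pi^j_{Y_0})$. Then $\Delta_0=0$ and
\[
 \Delta_j=I(X_0;F_0^j|Y_0)+\E D(\bar\pi^j_{Y_0}\|\hat\pi^j_{Y_0}).
\]
Apart from their common first label, $\bar\pi_y^j$ and $\hat\pi_y^j$ are the averages of $\pi^{j-1}_{X_1}$ and $\hat\pi^{j-1}_{Y_1}$ given $Y_0=y$. By joint convexity and stationarity, the last term is at most $\Delta_{j-1}$. So $\Delta_{k-1}\le(k-1)\lambda_k(g)$. By convexity again, this also bounds the divergence of the law of $F_0^{k-1}$ from the law $\hat\pi$ of $k$ labels of the stationary $\mathbf Q$-chain.

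Divide time into blocks of length $k$. The reduced chain restarts exactly at the beginnings of the blocks with probability at least $k^{-1}(1-1/k)^{k-1}\ge1/(ek)$ per block. It therefore gives each label sequence at least the product, over the blocks, of $\hat\pi(\text{block})/(ek)$. With $\bar H(\mathbf F)$ the entropy rate, this shows
\[
 k\bar D(\mathbf F\|\tilde{\mathbf F})\le\log(ek)+(k-1)\lambda_k(g)+H(F_0^{k-1})-k\bar H(\mathbf F).
\]
The rate exists by subadditivity, because restarts make the word probabilities of $\tilde{\mathbf F}$ supermultiplicative up to a factor $1/k$. Finally,
\[
 H(F_0^{k-1})-k\bar H(\mathbf F)=I\big(F_0^{k-1};(F_n)_{n<0}\big)\le I(F_0^{k-1};X_0)\le\log M+\lambda_k(g),
\]
and~\eqref{eq:ib} follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:label}}

Write $\pi_x:=\pi_x^{k-1}$ and $\hel(p,p'):=\|\sqrt p-\sqrt{p'}\|_2$. We use the inequalities~\cite[Lem.~5]{BM}
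\begin{equation}\label{eq:hel}
 \hel(p,p')^2\le D(p\|p')\le\big(2+\log\max(p/p')\big)\hel(p,p')^2.
\end{equation}
We also use that, in a finite metric space with weighted points, $M$ centers minimizing the weighted sum of squared distances can be found up to a constant factor in polynomial time by local search~\cite{GT}.

Let $g^*$ attain $C_M^*$, so that $\lambda_k(g^*)\le k\epsilon$. In each of its classes, choose as center the state whose law $\pi_x$ is closest in $\hel$ to the average law of the class. By~\eqref{eq:hel} and the triangle inequality, the mean squared distance to these centers is at most $4k\epsilon$.

We have $\hel(\pi_x,\pi_{x'})^2=2-2\E\sqrt{\pi_{x'}(W)/\pi_x(W)}$ for a word $W$ drawn from $\pi_x$. The square root has second moment at most one, and word probabilities are computed by matrix-vector products. Polynomially many samples therefore give, with probability at least $1/2$, upper estimates of all distances with error at most $\sqrt\epsilon$. Passing to shortest paths within each label gives a metric with the same error. Between different labels we use a common distance so large that any constant-factor solution has a center of every label.

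Apply the approximation algorithm with weights $\mu$, and let $g(x)$ be the center nearest to $x$. Then $g$ is admissible and $\E\,\hel(\pi_{X_0},\pi_{g(X_0)})^2=O(k\epsilon)$. For a center $y$, let $\pi'_y$ be the mixture of $\pi_y$ and the uniform law on label words, with weights $1-\epsilon$ and $\epsilon$. Then $\hel(\pi_y,\pi'_y)^2\le2\epsilon$, and all entries of $\pi'_y$ are at least $\epsilon M^{-k}$. The average law of a class minimizes the mean divergence, so~\eqref{eq:hel} gives
\[
 \lambda_k(g)\le\E D(\pi_{X_0}\|\pi'_{g(X_0)})=O\big(k\epsilon\,(k\log M+\log(1/\epsilon))\big).
\]
Substituting this and $k=\lceil\epsilon^{-1/3}\rceil$ into~\eqref{eq:ib} proves the theorem. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{KS} J.~G. Kemeny and J.~L. Snell, \emph{Finite Markov Chains}. Springer, 1976.

\bibitem{DHS} S.~Derisavi, H.~Hermanns, and W.~H. Sanders, ``Optimal state-space lumping in Markov chains,'' \emph{Inf. Process. Lett.}, vol.~87, no.~6, pp. 309--315, 2003.

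\bibitem{GPKK} B.~C. Geiger, T.~Petrov, G.~Kubin, and H.~Koeppl, ``Optimal Kullback-Leibler aggregation via information bottleneck,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~4, 2015, arXiv:1304.6603.

\bibitem{DMM} K.~Deng, P.~G. Mehta, and S.~P. Meyn, ``Optimal Kullback-Leibler aggregation via spectral theory of Markov chains,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~12, pp. 2793--2808, 2011.

\bibitem{TPB} N.~Tishby, F.~C. Pereira, and W.~Bialek, ``The information bottleneck method,'' in \emph{Proc. Allerton Conf.}, 1999, pp. 368--377.

\bibitem{Survey} B.~C. Geiger, ``Information-theoretic reduction of Markov chains,'' arXiv:2204.13896, 2022.

\bibitem{ABG} R.~A. Amjad, C.~Bl\"ochl, and B.~C. Geiger, ``A generalized framework for Kullback-Leibler Markov aggregation,'' arXiv:1709.05907, 2017.

\bibitem{EM} E.~Even-Dar and Y.~Mansour, ``Approximate equivalence of Markov decision processes,'' in \emph{Proc. COLT}, 2003.

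\bibitem{KT} S.~Kiefer and Q.~Tang, ``Approximate bisimulation minimisation,'' in \emph{Proc. FSTTCS}, 2021.

\bibitem{BBLM} G.~Bacci, G.~Bacci, K.~G. Larsen, and R.~Mardare, ``On the metric-based approximate minimization of Markov chains,'' in \emph{Proc. ICALP}, 2017.

\bibitem{ZW} A.~Zhang and M.~Wang, ``Spectral state compression of Markov processes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~5, 2020.

\bibitem{CL} F.~Cicalese and E.~Laber, ``Information theoretical clustering is hard to approximate,'' arXiv:1812.07075, 2018.

\bibitem{BV} R.~Bruno and U.~Vaccaro, ``The information bottleneck and the privacy funnel are NP-hard,'' arXiv:2610.22272, 2026.

\bibitem{KlT} J.~Kleinberg and \'E.~Tardos, ``Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49, no.~5, 2002.

\bibitem{AS} O.~Angel and Y.~Spinka, ``Pairwise optimal coupling of multiple random variables,'' arXiv:1903.00632, 2019.

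\bibitem{WLCZ} W.~Wu, B.~Li, L.~Chen, and C.~Zhang, ``Efficient attributed network embedding via recursive randomized hashing,'' in \emph{Proc. IJCAI}, 2018.

\bibitem{LE} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, 2018.

\bibitem{Tao} T.~Tao, ``Szemer\'edi's regularity lemma revisited,'' \emph{Contrib. Discrete Math.}, vol.~1, no.~1, pp. 8--28, 2006.

\bibitem{BHV} B.~Bekka, P.~de~la Harpe, and A.~Valette, \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.

\bibitem{CGT} F.~Creutzig, A.~Globerson, and N.~Tishby, ``Past-future information bottleneck in dynamical systems,'' \emph{Phys. Rev. E}, vol.~79, 041925, 2009.

\bibitem{SKLV} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant, ``Prediction with a short memory,'' in \emph{Proc. STOC}, 2018.

\bibitem{Petrank} E.~Petrank, ``The hardness of approximation: Gap location,'' \emph{Comput. Complexity}, vol.~4, pp. 133--157, 1994.

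\bibitem{BM} L.~Birg\'e and P.~Massart, ``Minimum contrast estimators on sieves: Exponential bounds and rates of convergence,'' \emph{Bernoulli}, vol.~4, no.~3, pp. 329--375, 1998.

\bibitem{GT} A.~Gupta and K.~Tangwongsan, ``Simpler analyses of local search algorithms for facility location,'' arXiv:0809.2554, 2008.

\end{thebibliography}

\end{document}
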